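# A short proof of strong convergence of viscosity projective splitting for a finite sum of maximally monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wega, Zegeye and Boikanyo proposed a viscosity method for finding a zero of a finite sum of maximally monotone mappings in a real Hilbert space. They showed that it converges strongly when a zero exists and the parameters satisfy certain control conditions. We give a short, self-contained proof of their theorem. One inequality yields convergence of the iterates, and one expansion of a square shows that the limit is a solution. As in the original argument, the resolvent parameters lie in a compact subinterval of $(0,\infty)$, the averaging parameters decrease strictly, and the viscosity parameters tend to zero and have infinite sum. The bounded variation condition on the viscosity parameters is not needed.

**Keywords:** maximally monotone mapping, metric projection, projective splitting, strong convergence, viscosity approximation

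**MSC 2020:** 47H05, 47H09, 47J25

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A mapping $A:H\to 2^H$ is *monotone* if $\langle x-x',y-y'\rangle\ge 0$ whenever $y\in Ax$ and $y'\in Ax'$. It is *maximally monotone* if, in addition, no pair can be added to its graph without destroying monotonicity. Given maximally monotone mappings $A_1,\dots,A_m$ on $H$, with $m\ge2$, we seek a point of

$$
\Omega=\{z\in H: 0\in A_1z+\cdots+A_mz\}.
$$

For $m=2$, the classical splitting methods for this problem go back to Lions and Mercier [1] and Passty [2]. In 2009, Eckstein and Svaiter [3] treated general $m$ by working in the closed subspace

$$
V=\{(z,w_1,\dots,w_m)\in H^{m+1}: w_1+\cdots+w_m=0\}
$$

with the *extended solution set*

$$
S=\{(z,w_1,\dots,w_m)\in V: w_k\in A_kz \text{ for } k=1,\dots,m\}.
$$

By definition, $\Omega$ is the set of first coordinates of points of $S$. Their method projects onto half-spaces containing $S$, and their convergence results concern the weak topology. In 2015, Alotaibi, Combettes and Shahzad [4] obtained a strongly convergent method of this kind by adding a Haugazeau step.

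In 2020, Wega, Zegeye and Boikanyo [5] combined the half-spaces of [3] with Moudafi's viscosity method [6]. Their iteration is

$$
u_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)\Big(\beta_nu_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_iu_n\Big),
$$

where $f$ is a contraction and $T_i$ projects onto the half-space built at step $i$. Telescoping weights of this form had been used before for countable families of nonexpansive mappings (see, e.g., [7]). The main result of [5], Theorem 3.5, states that if $\Omega\neq\emptyset$, the parameters satisfy (C1)–(C3) below, and $\sum_n|\alpha_n-\alpha_{n-1}|<\infty$, then $\{u_n\}$ converges strongly to a point of $S$ selected by a variational inequality.

The proof in [5] has two parts. The first shows in turn that the iterates are bounded, that $u_{n+1}-u_n\to0$, and that $T_iu_n-u_n\to0$. It then obtains convergence from the demiclosedness principle and a lemma on real sequences. The second part bounds each separating function below in terms of its gradient and uses that bound to place the limit in $S$.

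The first part could instead be deduced from the viscosity theorem of Aoyama and Kohsaka [8], after checking that the averaged mappings form a sequence of strongly quasinonexpansive type satisfying their condition (Z). That route moves the convergence argument into a general theorem and still requires the second part.

**Question 1.** Can both parts be proved directly from the defining equations, without these intermediate results?

We show that they can. For the first part, we evaluate one affine function on the convex combination defining $u_{n+1}$. The resulting inequality needs no prior bound on the iterates, no comparison of consecutive steps, no demiclosedness principle and no division into cases. For the second part, we evaluate the separating functions at the *limit* instead of at the iterates. Their sign at the limit is already known, so no gradient estimate is needed. The whole proof consists of Remark 3.2, Lemma 3.3 and Theorem 3.4.

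Several ingredients are known. The affine function encodes the usual variance identity for convex combinations. The last lines of Lemma 3.3 are the standard proof of a case of Xu's lemma [9]. Keeping a negative residual, divided by $\alpha_n$, in the error term of that lemma is an existing device for Halpern-type methods. Related ways of exploiting the residual appear in Maingé [10] and Saejung and Yotkaew [11]. The square expanded in Theorem 3.4 is the one behind Minty's proof that resolvents are nonexpansive [12]. Our contribution is the way these ingredients are combined. In particular, the removal of the bounded variation condition could also be obtained through [8].

## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. We use the Banach contraction principle and the following textbook facts (see [13]).

**Lemma 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$. The metric projection $P_C$ is nonexpansive, and*
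$$
\langle x-P_Cx,\;y-P_Cx\rangle\le0\qquad (x\in X,\ y\in C).
$$

**Lemma 2.2.** *In a real Hilbert space, every bounded sequence has a weakly convergent subsequence, and every closed convex set is weakly closed.*

**Lemma 2.3** (Minty [12]). *If $A:H\to2^H$ is maximally monotone and $\lambda>0$, then $(I+\lambda A)^{-1}$ is single-valued and defined on all of $H$.*

Lemma 2.3 serves only to define the algorithm.

## 3 Main results

In this section $A_1,\dots,A_m$ are maximally monotone, $\Omega\ne\emptyset$, and $f:V\to V$ is a contraction with constant $\kappa\in[0,1)$. The parameters satisfy:

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $1=\beta_0>\beta_1>\beta_2>\cdots>0$;
- **(C3)** $0<\underline\lambda\le\lambda_{k,n}\le\overline\lambda<\infty$ for $1\le k\le m$ and $n\ge0$.

In [5] the sequence $\{\beta_n\}$ is called decreasing, and the proof there takes this to mean strictly decreasing. Remark 3.5 covers the other reading. Put $\gamma_i=\beta_{i-1}-\beta_i>0$, so that $\beta_n+\sum_{i=1}^n\gamma_i=1$.

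**Algorithm 3.1** ([5]). Choose $u_0\in V$. Given $u_n=(z_n,w_{1,n},\dots,w_{m,n})$, proceed as follows.

*Step 1.* For $k=1,\dots,m$, set
$$
x_{k,n}=(I+\lambda_{k,n}A_k)^{-1}(z_n+\lambda_{k,n}w_{k,n}),\qquad
y_{k,n}=w_{k,n}+\frac{z_n-x_{k,n}}{\lambda_{k,n}}.
$$

*Step 2.* Let $T_n$ be the metric projection of $V$ onto $H_n=\{u\in V:\varphi_n(u)\le0\}$, where
$$
\varphi_n(z,w_1,\dots,w_m)=\sum_{k=1}^m\langle z-x_{k,n},\,y_{k,n}-w_k\rangle .
$$

*Step 3.* Set
$$
u_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)\Big(\beta_nu_n+\sum_{i=1}^n\gamma_iT_iu_n\Big). \tag{1}
$$

**Remark 3.2.** The algorithm is well defined. By Lemma 2.3, Step 1 can be carried out, and it gives
$$
y_{k,n}\in A_kx_{k,n},\qquad x_{k,n}+\lambda_{k,n}y_{k,n}=z_n+\lambda_{k,n}w_{k,n}. \tag{2}
$$
The quadratic part $-\sum_k\langle z,w_k\rangle$ of $\varphi_n$ vanishes on $V$. Hence $\varphi_n$ is continuous and affine on $V$, and $H_n$ is closed and convex. At a point of $S$, each summand of $\varphi_n$ is nonpositive by monotonicity. Thus $\emptyset\ne S\subset H_n$, and $T_n$ exists. Formula (17) of [5] is the explicit expression for this projection, which we shall not need.

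Fix a sequence $\{u_n\}$ generated by the algorithm. The set $F=\bigcap_{i\ge1}H_i$ is closed and convex and contains $S$. The contraction $P_F\circ f$ has a unique fixed point $u^*\in F$, and Lemma 2.1 gives
$$
\langle f(u^*)-u^*,\;u-u^*\rangle\le0\qquad(u\in F). \tag{3}
$$

**Lemma 3.3.** *Under the assumptions of this section, $u_n\to u^*$.*

**Proof.** Put $a_n=\|u_n-u^*\|^2$, $q=f(u^*)-u^*$ and $c=1-\kappa\in(0,1]$. For fixed $n$, the function
$$
\ell(v)=\|v-u^*\|^2-\|v-u_{n+1}\|^2=2\langle v-u^*,u_{n+1}-u^*\rangle-a_{n+1}
$$
is affine, and $\ell(u_{n+1})=a_{n+1}$. Since $T_i$ is nonexpansive and fixes $u^*$ for $i\ge1$, the first expression for $\ell$ gives
$$
\ell(u_n)\le a_n,\qquad \ell(T_iu_n)\le a_n-\|T_iu_n-u_{n+1}\|^2 .
$$
Since $2\langle f(u_n)-f(u^*),u_{n+1}-u^*\rangle\le2\kappa\sqrt{a_na_{n+1}}\le\kappa(a_n+a_{n+1})$, the second gives
$$
\ell(f(u_n))\le\kappa a_n+2\langle q,u_{n+1}-u^*\rangle-ca_{n+1}.
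$$
Applying $\ell$ to the convex combination (1), we obtain
$$
a_{n+1}\le(1-c\alpha_n)a_n+\alpha_n\delta_n, \tag{4}
$$
where
$$
\delta_n=2\langle q,u_{n+1}-u^*\rangle-ca_{n+1}-\frac{1-\alpha_n}{\alpha_n}\sum_{i=1}^n\gamma_i\|T_iu_n-u_{n+1}\|^2 .
$$

Let $\varepsilon>0$. We claim that $\delta_n<\varepsilon$ for all large $n$. Otherwise, along a subsequence,
$$
\varepsilon+c\|u_{n+1}-u^*\|^2+\frac{1-\alpha_n}{\alpha_n}\sum_{i=1}^n\gamma_i\|T_iu_n-u_{n+1}\|^2\le2\langle q,u_{n+1}-u^*\rangle. \tag{5}
$$
The three terms on the left are nonnegative, so each is at most the right side. We use each of them once.

- The second term gives $\|u_{n+1}-u^*\|\le2\|q\|/c$. So the right side of (5) is bounded and, after passing to a further subsequence, $u_{n+1}\rightharpoonup u$ for some $u\in V$.
- The third term is therefore bounded. As $\alpha_n\to0$ and $\gamma_i>0$, we get $T_iu_n-u_{n+1}\to0$ along the subsequence, for each fixed $i\ge1$. Thus $u$ is the weak limit of the points $T_iu_n\in H_i$. By Lemma 2.2, $u\in H_i$ for every $i\ge1$, that is, $u\in F$.
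- The first term gives $\varepsilon\le2\langle q,u-u^*\rangle$ in the limit, which contradicts (3).

This proves the claim. By (4), for all $n$ from some $n_0$ on,
$$
a_{n+1}-\varepsilon/c\le(1-c\alpha_n)(a_n-\varepsilon/c).
$$
The factors $1-c\alpha_n$ are positive, and $\prod_{n\ge n_0}(1-c\alpha_n)=0$ because $\sum_n\alpha_n=\infty$. Iterating gives $\limsup_na_n\le\varepsilon/c$. Since $\varepsilon$ was arbitrary, $a_n\to0$. $\square$

We can now prove Theorem 3.5 of [5].

**Theorem 3.4.** *Let $A_1,\dots,A_m$, $m\ge2$, be maximally monotone mappings on a real Hilbert space $H$ with $\Omega\neq\emptyset$. Let $f:V\to V$ be a contraction, and assume (C1)–(C3). Then, for every $u_0\in V$, the sequence $\{u_n\}$ of Algorithm 3.1 converges strongly to a point $u^*=(z^*,w_1^*,\dots,w_m^*)\in S$. Moreover, $z^*\in\Omega$ and*
$$
\langle (f-I)u^*,\;u^*-u\rangle\ge0\qquad\text{for all }u\in S. \tag{6}
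$$

**Proof.** Lemma 3.3 gives $u_n\to u^*\in F$, and (6) follows from (3) because $S\subset F$. It remains to show that $w_k^*\in A_kz^*$ for each $k$.

By (2), (C3) and $u_n\to u^*$,
$$
r_{k,n}:=(x_{k,n}-z^*)+\lambda_{k,n}(y_{k,n}-w_k^*)=(z_n-z^*)+\lambda_{k,n}(w_{k,n}-w_k^*)\to0 .
$$
Expand $\|r_{k,n}\|^2$ using the first expression, divide by $\lambda_{k,n}$, and sum over $k$. This gives
$$
\sum_{k=1}^m\Big(\frac{\|x_{k,n}-z^*\|^2}{\lambda_{k,n}}+\lambda_{k,n}\|y_{k,n}-w_k^*\|^2\Big)
=\sum_{k=1}^m\frac{\|r_{k,n}\|^2}{\lambda_{k,n}}+2\varphi_n(u^*). \tag{7}
$$
Since $u^*\in F$, we have $\varphi_n(u^*)\le0$ for $n\ge1$. Hence (7) and (C3) give $x_{k,n}\to z^*$ and $y_{k,n}\to w_k^*$. Whenever $y\in A_kx$, it follows that
$$
\langle z^*-x,\,w_k^*-y\rangle=\lim_{n\to\infty}\langle x_{k,n}-x,\,y_{k,n}-y\rangle\ge0 .
$$
By maximality, $w_k^*\in A_kz^*$. As $u^*\in V$, we conclude that $u^*\in S$ and $z^*\in\Omega$. $\square$

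**Remark 3.5.** Suppose that $\{\beta_n\}\subset(0,1]$ is only nonincreasing, with $\beta_0=1$, and let $J=\{i\ge1:\gamma_i>0\}$. If $J$ is infinite, Theorem 3.4 holds with the same proof. One takes $F=\bigcap_{i\in J}H_i$, uses only $i\in J$ in Lemma 3.3, and lets $n\to\infty$ within $J$ in (7). If $J$ is finite, the conclusion can fail, as Example 5.1 shows.

A constant contraction gives the following consequence, which covers Corollary 3.9 and Theorem 3.10 of [5].

**Corollary 3.6.** *Under the hypotheses of Theorem 3.4, suppose that $f\equiv\bar u\in V$. Then $\{u_n\}$ converges strongly to the point of $S$ nearest to $\bar u$. For $\bar u=0$, this is the point of $S$ of least norm.*

**Proof.** For $u\in S$, inequality (6) gives $\|\bar u-u\|^2\ge\|\bar u-u^*\|^2+\|u^*-u\|^2$. $\square$

## 4 Application to convex minimization

The subdifferential of a proper lower semicontinuous convex function on $H$ is maximally monotone [14], so Theorem 3.4 applies to sums of subdifferentials.

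**Theorem 4.1.** *Let $g_1,\dots,g_m:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that $0\in\partial g_1(z)+\cdots+\partial g_m(z)$ for some $z\in H$. Run Algorithm 3.1 with $A_k=\partial g_k$, a contraction $f:V\to V$, and parameters satisfying (C1)–(C3). Then $\{z_n\}$ converges strongly to a minimizer of $g_1+\cdots+g_m$.*

**Proof.** By Theorem 3.4, $z_n\to z^*$, and there are $w_k^*\in\partial g_k(z^*)$ with $\sum_kw_k^*=0$. Adding the inequalities $g_k(z)\ge g_k(z^*)+\langle w_k^*,z-z^*\rangle$, valid for all $z\in H$, proves the claim. $\square$

In [5, Theorem 4.1] the functions $g_k$ are also real-valued. They are then continuous, so the subdifferential sum rule holds [13], and the inclusion assumed above is solvable exactly when a minimizer exists.

## 5 Example

The following example shows that the condition in Remark 3.5 cannot be removed.

**Example 5.1.** Take $H=\mathbb R$, $m=2$, $A_1=A_2=I$, $\lambda_{k,n}=1$ and $f\equiv u_0=(1,0,0)$. Then $S=\{(0,0,0)\}$. Let $\{\alpha_n\}$ satisfy (C1), and let $\{\beta_n\}$ and $J$ be as in Remark 3.5. By induction, $u_n=(z_n,0,0)$ with $0<z_n\le1$, and
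$$
x_{k,n}=y_{k,n}=z_n/2,\qquad \varphi_n(z,w_1,w_2)=z_n(z-z_n/2).
$$
The iteration therefore reads
$$
z_{n+1}=\alpha_n+(1-\alpha_n)\Big(\beta_nz_n+\sum_{i=1}^n\gamma_i\min\{z_n,z_i/2\}\Big).
$$
If $J$ is infinite, then $z_n\to0$ by Remark 3.5. If $J\subset\{1,\dots,N\}$ for some $N\ge1$, put $\mu=\frac12\min_{1\le i\le N}z_i\in(0,1)$. Then $z_N\ge\mu$, and the recursion gives $z_n\ge\mu$ for all $n\ge N$. So in this example the iterates converge to the solution if and only if $\{\beta_n\}$ is not eventually constant.

## 6 Conclusion

When $\Omega\ne\emptyset$ and (C1)–(C3) hold, the strong convergence theorem of [5] follows from two computations. Inequality (4) shows that the iterates converge to a point lying in all the sets $H_i$, $i\ge1$. Identity (7) then shows that this point belongs to the extended solution set. The argument works in every real Hilbert space, retains the variational inequality satisfied by the limit, and uses only the textbook facts of Section 2.
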